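\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{mathrsfs}
\usepackage{multicol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\LD}{\backslash}
\newcommand{\Neg}{\mathord{\sim}}
\newcommand{\at}[1]{\lVert #1 \rVert}
\newcommand{\Gr}{\mathit{GrFDE}}
\newcommand{\GrUp}{\mathit{GrUpFDE}}
\let\phi\varphi

\begin{document}
\title{A Short Completeness Proof for First Degree Entailment\\ with Common Knowledge and Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the completeness and decidability theorems of Sedl\'ar, Pun\v{c}och\'a\v{r} and Tedder (LORI 2019) for First Degree Entailment with group knowledge and information updates. The countermodel consists of the atoms of a finite subalgebra of the Lindenbaum algebra. One elementary lemma provides both its epistemic relations and its update relation, without prime theories or an extension theorem. We count monotonicity of knowledge among the rules. The original proof uses this rule but the printed axiom systems omit it, and we show that they are incomplete without it.
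\end{abstract}

\section{Introduction}

First Degree Entailment (FDE) is a logic for information that may have gaps and contradictions \cite{Belnap}. Fagin, Halpern and Vardi \cite{FHV} equipped it with knowledge operators and a material implication. Sedl\'ar, Pun\v{c}och\'a\v{r} and Tedder \cite{SPT} added universal knowledge, common knowledge and an update connective $\LD$, and their main result is completeness and decidability for the resulting logic. Their proof rests on the Pair Extension Theorem. It enlarges the set of subformulas by unfolding the group operators, and it treats common knowledge in two nested lemmas. Its update relation is defined by quantifying over families of prime theories, which are then constructed in three stages.

We prove the result, first without updates (Section \ref{sec:groups}) and then with them (Section \ref{sec:updates}), by an argument that needs none of these steps. Apart from classical propositional logic, the only fact taken for granted is that a finite Boolean algebra is isomorphic to the power set of its atoms. Each modal case of the Truth Lemma takes a few lines. Full proofs are in the appendix.

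One correction to the statement is necessary. The proof in \cite{SPT} appeals to monotonicity of the knowledge operators, explicitly so in its Lemma 1, but this rule is missing from the systems displayed there (we refer to the arXiv version). It is not derivable, so the completeness claims are false if those lists are read literally (Proposition \ref{prop}). We prove the theorems for the systems that the original proof uses, that is, with the rule included. The languages and frames are unchanged.

\textit{Related work.} The tools we use are classical. Passing to a finite Boolean algebra generated by subformulas goes back to McKinsey \cite{McKinsey}. Our accessibility relations are, in algebraic form, those of Kozen and Parikh's completeness proof for Propositional Dynamic Logic \cite{KP}, and the treatment of iteration as an extremal fixed point in an algebra follows Pratt \cite{Pratt}. These two proofs are the closest to ours. Kikot, Shapirovsky and Zolin \cite{KSZ} obtain general completeness theorems for transitive closures of unary modalities by filtration; their Lemma 3.7 is a relational counterpart of our step for common knowledge. Viewing a conditional as a family of boxes indexed by propositions is due to Chellas \cite{Chellas}. The link between the Routley star and the composite of the two negations is familiar from classical relevant logic \cite{MR}. Our contribution is to show that these tools together make the machinery of \cite{SPT} unnecessary, above all for updates. It is noted in \cite{SPT} that the update-free theorem also follows by the textbook method \cite[Ch.~3]{FHMV}, which again uses an enlarged set of subformulas and extensions to maximal consistent sets. For the theorem with updates we know of no earlier proof besides the original one.

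\section{The logic of group knowledge}\label{sec:groups}

This section recalls the update-free framework of \cite{SPT} (Subsection \ref{sec:defs}), states the first theorem (\ref{sec:results}) and explains the idea of its proof (\ref{sec:idea}).

\subsection{Language and frames}\label{sec:defs}

Let $Ag$ be a finite non-empty set of agents. A \emph{group} is a non-empty subset of $Ag$. Formulas of $\mathcal{L}_{Gr}$ are built from countably many variables using $\land,\lor,\supset$, the De Morgan negation $\Neg$, and unary operators $K_G$ (universal knowledge) and $K^*_G$ (common knowledge) for groups $G$. We write $K_a$ for $K_{\{a\}}$. The symbols $\top$, $\bot$ and $\neg\phi$ abbreviate $p\supset p$ (for a fixed variable $p$), $\Neg\top$ and $\phi\supset\bot$.

A \emph{group frame} consists of a non-empty set $S$ of situations, a reflexive relation $R_a$ on $S$ for each agent $a$, and a map $x\mapsto x^\star$ on $S$ with $x^{\star\star}=x$. Let $R_G=\bigcup_{a\in G}R_a$, and let $R_G^*$ be its reflexive transitive closure. For a binary relation $Q$ we put $Q(x)=\{y\mid Qxy\}$. A \emph{model} on the frame assigns a set $v(q)\subseteq S$ to each variable $q$. The assignment is extended to formulas by reading $\land,\lor,\supset$ classically at each situation and putting
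\begin{align*}
v(\Neg\phi)&=\{x\mid x^\star\notin v(\phi)\},\\
v(K_G\phi)&=\{x\mid R_G(x)\subseteq v(\phi)\},\\
v(K^*_G\phi)&=\{x\mid R^*_G(x)\subseteq v(\phi)\}.
\end{align*}
A formula $\phi$ is \emph{valid} in a frame if $v(\phi)=S$ in all models on it. Call $Z\subseteq S$ \emph{$G$-closed} if $R_G(x)\subseteq Z$ for all $x\in Z$. Since $R_G^*(x)$ is the least $G$-closed set containing $x$, the last clause says that
\begin{equation}\label{eq:sem}
v(K_G^*\phi)\text{ is the largest $G$-closed subset of }v(\phi).
\end{equation}

\subsection{Completeness and decidability}\label{sec:results}

The system $\Gr$ is displayed in \cite{SPT} with the following axioms and rules, where $X$ stands for $K$ or $K^*$ and $\supset\!\subset$ is material equivalence.
\begin{multicols}{2}\raggedcolumns
\begin{itemize}
\item[] (A0) Classical axioms for $\land,\lor,\supset$
\item[] (A1) $\phi\supset\Neg\Neg\phi$
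\item[] (A2) $\Neg\Neg\phi\supset\phi$
\item[] (A3) $(\Neg\phi\land\Neg\psi)\supset\Neg(\phi\lor\psi)$
\item[] (A4) $\Neg(\phi\land\psi)\supset(\Neg\phi\lor\Neg\psi)$
\item[] (A5) $(X_G\phi\land X_G\psi)\supset X_G(\phi\land\psi)$
\item[] (A6) $X_G\phi\supset\phi$
\item[] (A7) $K_G\phi\supset\!\subset\bigwedge_{a\in G}K_a\phi$
\item[] (A8) $K_G^*\phi\supset K_G(\phi\land K_G^*\phi)$
\item[] (R0) Modus Ponens
\item[] (R1) $\dfrac{\phi\supset\psi}{\Neg\psi\supset\Neg\phi}$
\item[] (R2) $\dfrac{\phi}{X_G\phi}$
\item[] (R3) $\dfrac{\phi\supset K_G(\psi\land\phi)}{\phi\supset K_G^*\psi}$
\end{itemize}
\end{multicols}
\noindent We write $\Gr_M$ for this system together with the monotonicity rule
\[
\text{(RM)}\quad\frac{\phi\supset\psi}{K_G\phi\supset K_G\psi}.
\]

\begin{theorem}\label{thm:gr}
An $\mathcal{L}_{Gr}$-formula is provable in $\Gr_M$ iff it is valid in all group frames. An unprovable formula with $n$ subformulas fails in a model with at most $4^n$ situations, and validity is decidable.
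\end{theorem}

\subsection{Informal idea of the proof}\label{sec:idea}

An unprovable formula determines a finite Boolean algebra $B$ of propositions, and we take the atoms of $B$ as situations. Among the propositions in $B$ that agent $a$ provably knows given $x$, there is a strongest one. We let $R_a(x)$ be the set of atoms below it. This matches the reading of $R_a(x)$ in \cite{SPT} as the part of $x$ available to $a$.

The gain is that this relation reflects provability of $x\supset K_ab$ for \emph{every} $b\in B$, even when $K_ab$ lies outside $B$. So there is no need to decide in advance which modal formulas will matter. Moreover, every set of situations corresponds to some $b\in B$. The $G$-closed sets therefore correspond exactly to the $b$ for which $b\supset K_Gb$ is provable, and the axioms for $K_G^*$ turn into \eqref{eq:sem}.

\section{Adding information updates}\label{sec:updates}

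The language $\mathcal{L}_{GrUp}$ has one more binary connective, $\LD$. A \emph{group update frame} is a group frame with an arbitrary relation $R\subseteq S\times\mathscr{P}(S)\times S$. Here $RxYz$ says that $z$ is a possible outcome of updating $x$ with $Y$. The new semantic clause is
\[
v(\phi\LD\psi)=\{x\mid z\in v(\psi)\text{ whenever }RxYz\text{ and }Y\subseteq v(\phi)\}.
\]
The system $\GrUp$ of \cite{SPT} consists of the axioms and rules of $\Gr$, over the larger language, and
\begin{itemize}
\item[] (A9) $\big((\chi\LD\phi)\land(\chi\LD\psi)\big)\supset\big(\chi\LD(\phi\land\psi)\big)$
\item[] (R4) $\dfrac{\phi_1\supset\psi_1\qquad\phi_2\supset\psi_2}{(\psi_1\LD\phi_2)\supset(\phi_1\LD\psi_2)}$
\item[] (R5) $\dfrac{\phi}{\psi\LD\phi}$
\end{itemize}
Adding (RM) gives $\GrUp_M$.

\begin{theorem}\label{thm:up}
An $\mathcal{L}_{GrUp}$-formula is provable in $\GrUp_M$ iff it is valid in all group update frames. An unprovable formula with $n$ subformulas fails in a model with at most $4^n$ situations, and validity is decidable.
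\end{theorem}

No further construction is needed for this theorem. A set $Y$ of atoms is described by its disjunction $\bigvee Y$, and the operator $\psi\mapsto(\bigvee Y)\LD\psi$ yields a binary relation in the same way as $K_a$ does. That relation is the update with $Y$.

The rule (RM) cannot be dropped from either theorem.

\begin{proposition}\label{prop}
For distinct variables $p,q$, the valid formula $K_a(p\land q)\supset K_ap$ is provable neither in $\Gr$ nor in $\GrUp$.
\end{proposition}

\section{Conclusion}

With monotonicity among the rules, both theorems of \cite{SPT} follow from one lemma about operators that preserve finite meets. The completeness argument never uses (A3), (A4) or the $K^*$-instances of (A5) and (R2), so these can be deleted from $\Gr_M$ and $\GrUp_M$ without losing any theorems.

The original proof avoids Boolean negation on purpose, with a view to weaker negations. We use Boolean negation for the propositional connectives, but our three modal cases also work over distributive lattices, as a remark in the appendix explains. We have not treated particular weaker negations, nor the iterated updates proposed in \cite{SPT}.

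\appendix
\section{Proofs}

Fix one of the systems $\Gr_M$ and $\GrUp_M$, and write $\phi\le\psi$ if it proves $\phi\supset\psi$. From $\Neg\phi\le\top$ we get $\bot\le\Neg\Neg\phi\le\phi$ by (R1) and (A2). Together with (A0) and (R0), this gives all of classical logic for $\land,\lor,\supset,\bot$. Hence the formulas modulo provable equivalence form a Boolean algebra $A$, with order $\le$, complement $\neg$ and Boolean implication $\supset$. We use a formula as a name for its class, so $\phi$ is provable iff $\phi=\top$ in $A$. By (R1), (RM) and (R4), the connectives $\Neg$, $K_G$ and (if present) $\LD$ induce operations on $A$.

A \emph{box} is a map $\Box\colon A\to A$ that preserves $\top$ and $\land$, and so is monotone. Each $K_G$ is a box, by (R2), (A5) and (RM).

\begin{lemma}\label{lem:alg}
\textup{(a)} The map $c\mapsto c^\star:=\neg\Neg c$ is a Boolean automorphism of $A$, and $c^{\star\star}=c$.

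\textup{(b)} $K_G^*\phi$ is the largest $c\in A$ such that $c\le\phi$ and $c\le K_Gc$.
\end{lemma}
\begin{proof}
(a) By (A1), (A2) and (R1), $\Neg$ is an order-reversing involution, as is $\neg$. Their composite is thus an order automorphism, hence a Boolean one. In particular it commutes with $\neg$, so $c^{\star\star}=\neg\big((\Neg c)^\star\big)=\neg\neg\Neg\Neg c=c$.

(b) The element $K_G^*\phi$ satisfies the first inequality by (A6), and the second by (A8) and (RM). If $c$ satisfies both, then $c\le K_Gc=K_G(\phi\land c)$, so $c\le K_G^*\phi$ by (R3).
\end{proof}

Let $B$ be a finite Boolean subalgebra of $A$ and let $S$ be the set of atoms of $B$. For $b\in B$ put $\at{b}=\{x\in S\mid x\le b\}$. Then $b\mapsto\at{b}$ is a Boolean isomorphism from $B$ onto $\mathscr{P}(S)$, with inverse $Y\mapsto\bigvee Y$. For a box $\Box$, define a relation $R_\Box$ on $S$ by
\[
R_\Box(x)=\at{x_\Box},\qquad\text{where}\quad x_\Box=\bigwedge\{b\in B\mid x\le\Box b\}.
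\]
The inequality $x\le\Box b$ is read in $A$; we do not require $\Box b\in B$.

\begin{lemma}\label{lem:box}
For all $x\in S$ and $b\in B$, we have $x\le\Box b$ iff $R_\Box(x)\subseteq\at{b}$.
\end{lemma}
\begin{proof}
The inclusion says that $x_\Box\le b$. If $x\le\Box b$, this holds by definition. Conversely, $x\le\Box x_\Box$ because $\Box$ preserves finite meets, so $x_\Box\le b$ implies $x\le\Box b$.
\end{proof}

\medskip
\noindent\textbf{Theorem \ref{thm:gr}.} \textit{An $\mathcal{L}_{Gr}$-formula is provable in $\Gr_M$ iff it is valid in all group frames. An unprovable formula with $n$ subformulas fails in a model with at most $4^n$ situations, and validity is decidable.}
\begin{proof}
\emph{Soundness.} (A0) and (R0) are classical. In a model, $\Neg$ acts as an order-reversing involution of $\mathscr{P}(S)$, which gives (A1)--(A4) and (R1). The operators $K_G$ and $K_G^*$ quantify universally over reflexive relations, which gives (A5), (A6), (R2) and (RM). Axiom (A7) holds by the definition of $R_G$, and (A8) by \eqref{eq:sem}. If the premise of (R3) holds throughout a model, then $v(\phi)$ is $G$-closed and, by reflexivity, included in $v(\psi)$. The conclusion follows by \eqref{eq:sem}.

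\emph{Completeness.} Let $\phi_0$ be unprovable and let $\Phi$ be the set of its $n$ subformulas. Let $B$ be the Boolean subalgebra of $A$ generated by the elements $\phi$ and $\phi^\star$ for $\phi\in\Phi$. It is finite, and its set $S$ of atoms has at most $2^{2n}$ elements. As $\phi_0\neq\top$, some atom lies outside $\at{\phi_0}$.

By Lemma \ref{lem:alg}(a), the automorphism $\star$ permutes the generators of $B$. So it maps $B$ onto $B$ and restricts to an involution of $S$. Put $R_a=R_{K_a}$. This relation is reflexive: by (A6), $x\le K_ab$ implies $x\le b$, so $x\le x_{K_a}$. We now have a group frame. By (A7) and Lemma \ref{lem:box},
\begin{equation}\label{eq:K}
x\le K_Gb\iff R_G(x)\subseteq\at{b}\qquad(x\in S,\ b\in B).
\end{equation}

Put $v(q)=\at{q}$ for variables $q\in\Phi$, and $v(q)=\emptyset$ for the others. We prove the Truth Lemma,
\[
v(\chi)=\at{\chi}\quad\text{for all }\chi\in\Phi,
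\]
by induction on $\chi$. Variables are covered by the definition, and $\land,\lor,\supset$ by the fact that $\at{\cdot}$ is a Boolean isomorphism.
\begin{itemize}
\item $\chi=\Neg\phi$. Since $x$ is an atom of $B$ and $\Neg\phi$ is the complement of $\phi^\star\in B$, we have $x\le\Neg\phi$ iff $x\not\le\phi^\star$ iff $x^\star\not\le\phi$ iff $x^\star\notin v(\phi)$.
\item $\chi=K_G\phi$. Apply \eqref{eq:K} with $b=\phi$.
\item $\chi=K_G^*\phi$. Each $b\in B$ is the join of the atoms in $\at{b}$, so \eqref{eq:K} shows that $b\le K_Gb$ iff $\at{b}$ is $G$-closed. Hence $\at{\cdot}$ maps
\[
\{b\in B\mid b\le\phi\text{ and }b\le K_Gb\}
\]
onto the family of all $G$-closed subsets of $\at{\phi}=v(\phi)$. The largest member of the displayed set is $K_G^*\phi$, by Lemma \ref{lem:alg}(b) and because $K_G^*\phi\in B$. The largest member of the family is $v(K_G^*\phi)$, by \eqref{eq:sem}. So $\at{K_G^*\phi}=v(K_G^*\phi)$.
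\end{itemize}
In particular $v(\phi_0)=\at{\phi_0}\neq S$, so $\phi_0$ fails in the model.

\emph{Decidability.} By the two parts above, a formula with $n$ subformulas is valid iff it holds throughout all models with at most $4^n$ situations. Up to isomorphism, and ignoring variables that do not occur in the formula, there are finitely many such models. They can be listed and checked effectively.
\end{proof}

\medskip
\noindent\textbf{Theorem \ref{thm:up}.} \textit{An $\mathcal{L}_{GrUp}$-formula is provable in $\GrUp_M$ iff it is valid in all group update frames. An unprovable formula with $n$ subformulas fails in a model with at most $4^n$ situations, and validity is decidable.}
\begin{proof}
The semantic clause makes $v(\phi\LD\psi)$ antitone in $v(\phi)$. As a function of $v(\psi)$, it preserves $S$ and intersections. So (A9), (R4) and (R5) are sound.

For completeness, build the model of the previous proof from the algebra $A$ of $\GrUp_M$. For each $Y\subseteq S$, the map $\Box_Yc=(\bigvee Y)\LD c$ is a box, by (R5), (A9) and (R4). Define
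\[
RxYz\iff z\in R_{\Box_Y}(x).
\]
The Truth Lemma has one new case, $\phi\LD\psi\in\Phi$:
\begin{align*}
x\in v(\phi\LD\psi)
&\iff R_{\Box_Y}(x)\subseteq\at{\psi}\ \text{ for all }Y\subseteq\at{\phi}&&\text{(induction hypothesis)}\\
&\iff x\le({\textstyle\bigvee}Y)\LD\psi\ \text{ for all }Y\subseteq\at{\phi}&&\text{(Lemma \ref{lem:box})}\\
&\iff x\le\phi\LD\psi.
\end{align*}
In the last step, take $Y=\at{\phi}$ for the forward direction. For the converse, apply (R4) to $\bigvee Y\le\phi$.

Decidability follows as before, since a finite set $S$ carries only finitely many relations $R\subseteq S\times\mathscr{P}(S)\times S$.
\end{proof}

\begin{remark}
The cases of $K_G$, $K_G^*$ and $\LD$ do not depend on complements. Suppose that $A$ is only a bounded distributive lattice on which these operators obey the same laws. Let $B$ be the bounded sublattice generated by $\Phi$, and let $S$ be its set of non-zero join-irreducible elements. By Birkhoff's theorem \cite[Ch.~5]{DP}, $\at{\cdot}$ is an isomorphism from $B$ onto the lattice of downward closed subsets of $S$. Lemma \ref{lem:box} holds with the same proof. The three modal cases used surjectivity onto $\mathscr{P}(S)$ only to know that each $G$-closed set has the form $\at{b}$. This remains true: $y\le x$ gives $y\le x_{K_a}$, that is $R_axy$, so $G$-closed sets are downward closed.
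\end{remark}

\medskip
\noindent\textbf{Proposition \ref{prop}.} \textit{For distinct variables $p,q$, the valid formula $K_a(p\land q)\supset K_ap$ is provable neither in $\Gr$ nor in $\GrUp$.}
\begin{proof}
Let $W=\{1,2,3\}$ and let $\mathcal{F}$ be the chain $\{\emptyset,\{1\},W\}$. We evaluate formulas in $\mathscr{P}(W)$. Read $\land,\lor,\supset$ classically, $\Neg$ as complement, and $\LD$ as the constant operation with value $W$. For every group $G$, read $K_G$ as $k$ and $K_G^*$ as $k^*$, where
\[
kU=\begin{cases}U&\text{if }U\in\mathcal{F},\\ \emptyset&\text{otherwise,}\end{cases}
\qquad
k^*U=\text{the largest member of $\mathcal{F}$ included in }U.
\]
We claim that all axioms take the value $W$ and that all rules preserve this value. Only (A5), (A8) and (R3) are not immediate. Both forms of (A5) hold because $\mathcal{F}$ is closed under intersection. Axiom (A8) holds because $U\cap k^*U=k^*U\in\mathcal{F}$. For (R3), suppose that $U\subseteq k(V\cap U)$. Since $k(V\cap U)\subseteq V\cap U$, we get $U\subseteq V$ and $U=k(V\cap U)\in\mathcal{F}$. Hence $U\subseteq k^*V$.

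So every theorem of either system takes the value $W$. Now give $p$ the value $\{1,2\}$ and $q$ the value $\{1\}$. Then $K_a(p\land q)$ has the value $\{1\}$ and $K_ap$ has the value $\emptyset$, so the implication has the value $\{2,3\}\neq W$.
\end{proof}

\end{document}
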